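# Strong convexity of conjugate functions and tangential limits of subgradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be an essentially differentiable convex function on $\mathbb R^n$, $n\ge2$, whose gradient is locally Lipschitz continuous and has a range with nonempty interior. For $0\le\alpha\le1$, we show that the conjugate $f^*$ is strongly convex on the approach regions of order $1+\alpha$ at all boundary points contained in that range, except for a set of zero $(n-2+\alpha)$-dimensional Hausdorff measure. The order is sharp, whatever the shape of the boundary. The proof rests on a Fatou-type theorem for subgradients.

**Keywords.** Convex functions, Fenchel conjugate, strong convexity, subgradients, tangential limits, Hausdorff measure.

## 1 Introduction

Goebel and Rockafellar [8] found that a convex function $f$ can have a locally Lipschitz gradient even though $f^*$ fails to be strongly convex on some compact convex subset of the range of $\nabla f$. In their example, the range is an open half-plane together with one boundary point, and the offending set touches the boundary there like a parabola. They also proved that such a failure cannot occur on sets where $\partial f^*$ has a bounded selection. Nontangential cones with vertex in the range are such sets; see [12, Theorem 24.6] and [4, Lemma 3.2].

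How tangentially may a convex set reach the boundary before strong convexity is lost, and at how many boundary points can it be lost? This question does not seem to have been raised. We answer it for $n\ge2$ and ranges with nonempty interior.

The example of [8] turns out to be atypical. At almost every boundary point that belongs to the range, $f^*$ is strongly convex on parabolic regions. For regions of order $1+\alpha$, $0\le\alpha\le1$, the exceptional points form a set of zero $(n-2+\alpha)$-dimensional measure. Among regions described by a convex profile, no more tangential ones have this property for all $f$, and this is so for every prescribed closure of the range other than $\mathbb R^n$. Beyond the parabolic order, strong convexity can fail at almost every boundary point.

Behind these results is a statement about any proper, lower semicontinuous, convex function whose domain has nonempty interior. For $0<\alpha\le1$, its subgradients converge along regions of order $1+\alpha$ at the boundary points where it is subdifferentiable, again outside a set of zero $(n-2+\alpha)$-dimensional measure. The models are Fatou's theorem [7] and Littlewood's counterexample [9]. A trade-off between tangency and the size of exceptional sets is familiar for potentials, Sobolev functions and solutions of elliptic equations [3, 11, 13]. Those results use an equation or an integrability condition, while ours uses convexity alone. For subgradients, the closest results we know are the nontangential ones cited above.

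## 2 Background

Throughout, $n\ge 2$ and $C\ne\mathbb R^n$ is a closed convex subset of $\mathbb R^n$ with nonempty interior. For $y\in C$, let $d(y)$ be the distance from $y$ to $\operatorname{bd}C$. The function $d$ is concave on $C$ and Lipschitz with constant 1. We write $B(y,r)$ for closed balls and $\mathcal H^\beta$ for Hausdorff measure, with $\mathcal H^0$ the counting measure.

Let $\mathcal G$ be the class of proper, lower semicontinuous (lsc), convex functions $g$ on $\mathbb R^n$ with $\operatorname{cl}\operatorname{dom}g=C$. For $g\in\mathcal G$, the mapping $\partial g$ has closed graph. On $\operatorname{int}C$ it is nonempty-valued, locally bounded and upper semicontinuous [12]. We call $g$ *strongly convex on* a convex set $K\subset\operatorname{dom}g$, with constant $\sigma>0$, if $g-\frac12\sigma|\cdot|^2$ is convex on $K$.

A proper, lsc, convex function $f$ is *essentially differentiable* if $\partial f$ is single-valued on its domain. In that case $\operatorname{rge}\nabla f=\operatorname{dom}\partial f^*$. Let $\mathcal F$ be the class of such $f$ for which $\nabla f$ is locally Lipschitz continuous on $\operatorname{int}\operatorname{dom}f$ and $\operatorname{cl}\operatorname{rge}\nabla f=C$. We use two facts from [8, Theorem 4.1 and Proposition 4.2].

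- **(F1)** For $g\in\mathcal G$, one has $g^*\in\mathcal F$ if and only if each compact $S\subset\operatorname{gph}\partial g$ admits $\sigma>0$ such that $(y-y')\cdot(x-x')\ge\sigma|y-y'|^2$ for all $(y,x),(y',x')\in S$.
- **(F2)** If $f\in\mathcal F$, then $f^*$ is strongly convex on each compact convex $K\subset\operatorname{dom}\partial f^*$ on which $\partial f^*$ has a bounded selection.

A *profile* is a continuous convex function $\omega:[0,1]\to[0,\infty)$ that vanishes at $0$ and only there. Profiles are increasing. The *approach region* at $\bar y\in\operatorname{bd}C$ is
$$\Gamma_\omega(\bar y)=\{y\in C \mid |y-\bar y|\le1,\ d(y)\ge\omega(|y-\bar y|)\}.$$
It is compact and convex, it contains $\bar y$, and its other points lie in $\operatorname{int}C$. Hence $\Gamma_\omega(\bar y)\subset\operatorname{dom}\partial g$ whenever $g\in\mathcal G$ and $\bar y\in\operatorname{dom}\partial g$. The regions *of order* $1+\alpha$ are those with $\omega(r)=cr^{1+\alpha}$, $c>0$.

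In suitable orthonormal coordinates $y=(t,s)\in\mathbb R^{n-1}\times\mathbb R$, each boundary point of $C$ lies in a cylinder $V\times(-\gamma,\gamma)$ such that
$$(\operatorname{cl}V)\times\{\gamma\}\subset\operatorname{int}C,\qquad C\cap(V\times[-\gamma,\gamma])=\{(t,s)\mid t\in V,\ \psi(t)\le s\le\gamma\}.\tag{1}$$
Here $V$ is an open ball and $\psi:V\to(-\gamma,\gamma)$ is convex and Lipschitz. (Direct the $s$-axis from the boundary point to an interior point.)

Finally, we need three facts from measure theory, on an open convex set $V\subset\mathbb R^m$.

- **(M1)** Let $\mu\ge0$ be a Radon measure on $V$ and $\beta>0$. Then $\mu(B(t,r))=O(r^\beta)$ as $r\searrow0$ for $\mathcal H^\beta$-a.e. $t\in V$. If $Z$ is a Borel set with $\mu(Z)=0$, then $\mu(B(t,r))=o(r^\beta)$ for $\mathcal H^\beta$-a.e. $t\in Z$ [1, Theorem 2.56].
- **(M2)** If $w$ is a difference of finite convex functions, its second distributional derivatives are Radon measures [6, Section 6.3]. By Green's formula and mollification, the mean of $w$ over the sphere $\operatorname{bd}B(t,r)\subset V$ equals
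$$w(t)+c_m\int_0^r\rho^{1-m}\,\Delta w(B(t,\rho))\,d\rho,$$
where $c_m>0$ depends only on $m$.
- **(M3)** If $\varphi$ has locally bounded variation and $Z$ is a Borel set, then $|D\varphi|(Z)=\int_{\mathbb R}|D\mathbf 1_{\{\varphi>\tau\}}|(Z)\,d\tau$ [1, Theorem 3.40].

## 3 Examples

**Example 3.1** In [8, Example 3.4], $f(\xi,\eta)=\frac12\max\{0,\frac12\xi^2+\eta\}^2$ and $C=\{(t,s)\mid s\ge0\}$. The origin is the only boundary point in $\operatorname{rge}\nabla f$, with $f^*(0)=0$, and
$$f^*(t,s)=\frac{t^2}{2s}+\frac{s^2}{2}\qquad\text{for } s>0.$$
The first term is linear along rays. Hence the best constant of strong convexity on the segment from $0$ to $y=(t,s)$ is $s^2/|y|^2$. It follows that $f^*$ is not strongly convex on $\Gamma_\omega(0)$ for any profile with $\omega(r)=o(r)$.

Producing many exceptional points takes two steps. The first converts large subgradients into a loss of strong convexity. It shows that the bounded selection in (F2) is a real restriction on every domain of a strongly convex function in $\mathcal G$.

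**Lemma 3.2** *Let $g_0\in\mathcal G$ be strongly convex on its domain with constant 1. There is a finite function $f\in\mathcal F$ with $\operatorname{rge}\nabla f=\operatorname{dom}\partial g_0$ and the following property. If $f^*$ is strongly convex with constant $\sigma$ on a convex set $K\subset\operatorname{rge}\nabla f$ having more than one point, then*
$$|x|\le1/\sigma\qquad\text{for all } y\in K\cap\operatorname{int}C,\ x\in\partial g_0(y).$$

**Proof.** For $z\in\operatorname{int}C$, let $x_z$ be an element of $\partial g_0(z)$ of largest norm, and put $\varepsilon_z=1/(2+|x_z|)$. By upper semicontinuity, choose $0<\delta_z\le\min\{1,d(z)/2\}$ so that all subgradients of $g_0$ on $B(z,\delta_z)$ have norm at most $|x_z|+1$. Define
$$q_z(y)=g_0(z)+x_z\cdot(y-z)+\tfrac12\varepsilon_z|y-z|^2+\tfrac14\delta_z^2 .$$
Strong convexity of $g_0$ gives $q_z(y)\le g_0(y)+\frac14(\delta_z^2-|y-z|^2)$. Thus $q_z(y)\ge g_0(y)$ is possible only for $y\in B(z,\delta_z)$, and for such $y$ we have $\delta_z\le d(y)$.

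The set $W_z=\{y\in\operatorname{int}C\mid q_z(y)>g_0(y)\}$ is an open neighborhood of $z$. Exhaust $\operatorname{int}C$ by compact sets $A_k\subset\operatorname{int}A_{k+1}$, starting with $A_0=\emptyset$. Cover each set $A_k\setminus\operatorname{int}A_{k-1}$ by finitely many $W_z$ with $z$ in that set, and let $Z$ be the collection of all points $z$ used. By the bound on $\delta_z$, a compact subset of $\operatorname{int}C$ meets only finitely many of the balls $B(z,\delta_z)$, $z\in Z$. Let
$$g=\max\Big\{g_0,\ \sup_{z\in Z}q_z\Big\},\qquad f=g^*.$$
Then $g\in\mathcal G$ and $g_0\le g\le g_0+d^2/4$ on $C$. Near any point of $\operatorname{int}C$, the function $g$ is the maximum of finitely many $q_z$. Since $g\ge g_0$ is coercive, $f$ is finite.

For $\bar y\in\operatorname{bd}C$ we have $g_0\le g\le g_0+\frac14|\cdot-\bar y|^2$. Hence $g(\bar y)=g_0(\bar y)$ and $\partial g(\bar y)=\partial g_0(\bar y)$. In particular, $\operatorname{dom}\partial g=\operatorname{dom}\partial g_0$.

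Next, let $S\subset\operatorname{gph}\partial g$ be compact. We claim that for some $\sigma>0$,
$$g(y')\ge g(y)+x\cdot(y'-y)+\tfrac12\sigma|y'-y|^2\qquad\text{for all }(y,x)\in S,\ y'\in\mathbb R^n.\tag{2}$$
If $y\in\operatorname{bd}C$, the inequality holds with $\sigma=1$, as it does for $g_0$. If $y\in\operatorname{int}C$, then $x$ is a convex combination $\sum\lambda_iv_i$, where $v_i=\nabla q_{z_i}(y)$ and $q_{z_i}(y)=g(y)$. Since $g\ge\sum\lambda_iq_{z_i}$, the inequality holds with constant $\sum\lambda_i\varepsilon_{z_i}$. Also $|v_i-x_{z_i}|\le1$, so Jensen's inequality gives
$$\sum\lambda_i\varepsilon_{z_i}\ge\sum\frac{\lambda_i}{3+|v_i|}\ge\frac1{3+\sum\lambda_i|v_i|}.$$
Fix a ball $B(p,\rho)\subset\operatorname{int}C$, and let $M$ be the maximum of $g$ on it. From $v_i\in\partial g(y)$ we get $\rho|v_i|\le M-g(y)+v_i\cdot(y-p)$. Therefore
$$\rho\sum\lambda_i|v_i|\le M-g(y)+x\cdot(y-p),$$
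and the right side is bounded above on $S$. This proves (2). Adding two instances of (2) and applying (F1) shows that $f\in\mathcal F$.

Finally, let $K$ and $\sigma$ be as in the statement, and take $y\in K\cap\operatorname{int}C$ and $y'\in K\setminus\{y\}$. Near $y$, the restriction of $g$ to $[y,y']$ is a maximum of finitely many quadratic polynomials. One of them, say $q_z$, agrees with $g$ on a nondegenerate subsegment starting at $y$. Thus $\sigma\le\varepsilon_z$ and $y\in B(z,\delta_z)$. Every $x\in\partial g_0(y)$ then satisfies $|x|\le|x_z|+1\le1/\sigma$. □

The second step places large subgradients near prescribed boundary points.

**Lemma 3.3** *Let $\omega$ be a profile, and let $r_j\in(0,1]$, $j\ge1$, be such that $h_j=\omega(r_j)\le2^{-j}r_j$. Let $a_j\ge b_j$ be finite convex functions on $\mathbb R^n$ with $\sum_j\sup_B(|a_j|+|b_j|)<\infty$ for every ball $B$. Then there is a finite $f\in\mathcal F$ such that, for each $\bar y\in\operatorname{bd}C$:*

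*(a) if $a_j(\bar y)-b_j(\bar y)\ge2jh_j$ for all large $j$, then $\bar y\in\operatorname{rge}\nabla f$;*

*(b) if $\bar y\in\operatorname{rge}\nabla f$ and there are points $z_j\in\operatorname{bd}C$ with $|z_j-\bar y|\le r_j/2$ and $a_j(z_j)=b_j(z_j)$ for all $j$, then $f^*$ is not strongly convex on $\Gamma_\omega(\bar y)$.*

**Proof.** On $C$, define
$$\varphi_j=\max\{a_j,\ b_j+j(2h_j-d)\},\qquad g_0=\tfrac12|\cdot|^2+\sum_j\varphi_j,$$
and let $g_0=\infty$ outside $C$. Each $\varphi_j$ is convex, and $a_j\le\varphi_j\le a_j+2jh_j$. So $g_0$ is finite and continuous on $C$, and strongly convex there with constant 1. Take $f$ from Lemma 3.2.

Fix $\bar y\in\operatorname{bd}C$. By convexity and the summability assumption, $a_j$ and $b_j$ have a Lipschitz constant $L_j$ on $B(\bar y,2)$ such that $L=\sum L_j<\infty$.

(a): For large $j$ we have $\varphi_j(\bar y)=a_j(\bar y)$, and so $\varphi_j(y)\ge\varphi_j(\bar y)-L_j|y-\bar y|$ on $C\cap B(\bar y,2)$. The finitely many other terms are Lipschitz on that set. Hence no directional derivative of $g_0$ at $\bar y$ equals $-\infty$, and $\partial g_0(\bar y)\ne\emptyset$ by [12, Theorem 23.3].

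(b): Fix $p\in\operatorname{int}C$ and let $\kappa=(|p-\bar y|+1)/d(p)$. Let $j$ be large. By concavity of $d$, the segment $[z_j,p]$ contains a point $y_j$ with $d(y_j)=h_j$ and $|y_j-z_j|\le\kappa h_j$. Then $|y_j-\bar y|\le r_j$, so $y_j\in\Gamma_\omega(\bar y)$. Moreover,
$$a_j(y_j)-b_j(y_j)\le2L_j\kappa h_j\le jh_j,$$
so the second expression in the definition of $\varphi_j$ attains the maximum at $y_j$.

Let $e_j$ be the unit vector pointing from $y_j$ to a nearest boundary point. In this direction $d$ decreases at rate 1. Hence each $\varphi_i$ decreases at rate at most $L_i$, while $\varphi_j$ increases at rate at least $j-L_j$. Thus $g_0'(y_j;e_j)\ge j-L-|y_j|\to\infty$. The sets $\partial g_0(y_j)$ are therefore not uniformly bounded, and Lemma 3.2 gives the conclusion. □

The next example is an analogue of Littlewood's.

**Example 3.4** Suppose that $\liminf_{r\searrow0}\omega(r)/r^2=0$. *There is a finite $f\in\mathcal F$ such that $\operatorname{rge}\nabla f$ contains $\mathcal H^{n-1}$-almost every point of $\operatorname{bd}C$, and $f^*$ is not strongly convex on $\Gamma_\omega(\bar y)$ for any $\bar y\in\operatorname{bd}C\cap\operatorname{rge}\nabla f$.*

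Choose $r_j\in(0,1]$ with $h_j=\omega(r_j)\le16^{-j}r_j^2$. Let $T_j$ be a maximal subset of $\operatorname{bd}C$ whose points are at mutual distances at least $r_j/2$. Apply Lemma 3.3 to
$$a_j(y)=2^{-j}|y|^2,\qquad b_j(y)=a_j(y)-2^{-j}\operatorname{dist}(y,T_j)^2=2^{-j}\max_{z\in T_j}\{2y\cdot z-|z|^2\}.$$
By maximality, points $z_j\in T_j$ as in (b) exist for every $\bar y\in\operatorname{bd}C$.

The $j$-th inequality in (a) fails only if $\operatorname{dist}(\bar y,T_j)^2<2^{j+1}jh_j\le4^{-j}r_j^2$. Since $\operatorname{bd}C$ is locally a Lipschitz graph, a fixed bounded set contains $O(r_j^{1-n})$ points of $T_j$. Within such a set, the boundary points where the $j$-th inequality fails therefore have $\mathcal H^{n-1}$-measure $O(2^{-j(n-1)})$. By the Borel–Cantelli lemma, (a) applies to almost every $\bar y$.

**Example 3.5** Let $0\le\alpha<1$, and suppose that $\liminf_{r\searrow0}\omega(r)/r^{1+\alpha}=0$. *There are a finite $f\in\mathcal F$ and a compact set $X\subset\operatorname{bd}C\cap\operatorname{rge}\nabla f$ with $\mathcal H^{n-2+\alpha}(X)>0$ such that $f^*$ is not strongly convex on $\Gamma_\omega(\bar y)$ for any $\bar y\in X$.*

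Use coordinates as in (1), translated so that $[0,\ell]^{n-1}\subset V$ for some $\ell\in(0,1]$. Let $\Lambda\ge1$ be a Lipschitz constant of $t\mapsto(t,\psi(t))$, and let $\pi(y)$ be the first coordinate of $y$.

There are a compact set $E\subset[0,\ell]$ with $\mathcal H^\alpha(E)>0$ and a constant $c>0$ such that each $\rho\in(0,\ell]$ admits a finite set $T\subset[0,\ell]$ with
$$\#T\le\rho^{-\alpha}/c,\qquad c\rho\le\operatorname{dist}(\tau,T)\le\rho\quad\text{for all }\tau\in E.$$
For $\alpha=0$, take $E=\{0\}$ and $T=\{\rho\}$. For $\alpha>0$, let $E$ be the symmetric Cantor set in $[0,\ell]$ with ratio $\theta=2^{-1/\alpha}<1/2$. Then take for $T$ the midpoints of the $2^k$ intervals of generation $k$, where $k\ge0$ is least with $\theta^k\ell\le\rho$. The set
$$X=\{(t,\psi(t))\mid t\in E\times[0,\ell]^{n-2}\}$$
projects onto $E\times[0,\ell]^{n-2}$, and so $\mathcal H^{n-2+\alpha}(X)>0$; see [10, Chapters 4 and 8].

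Choose $r_j\in(0,\ell]$ with $h_j=\omega(r_j)\le2^{-j}r_j^{1+\alpha}$. Let $T_j$ be the set $T$ for $\rho_j=r_j/(2\Lambda)$, and put $c_j=2jh_j/(c\rho_j)$. Define
$$a_j(y)=c_j\sum_{\tau\in T_j}|\pi(y)-\tau|,\qquad b_j(y)=a_j(y)-c_j\operatorname{dist}(\pi(y),T_j).$$
The function $b_j$ is convex, being the maximum of the sums obtained from $a_j$ by omitting one term. Since $0\le b_j\le a_j$ and $c_j\#T_j=O(j2^{-j})$, Lemma 3.3 applies.

For $\bar y=(t,\psi(t))\in X$ we have $a_j(\bar y)-b_j(\bar y)\ge c_jc\rho_j=2jh_j$, as (a) requires. Replacing the first coordinate of $t$ by a nearest point of $T_j$, and taking the corresponding point on the graph of $\psi$, gives $z_j$ as (b) requires.

## 4 Main results

**Theorem 4.1** *For $\alpha\in[0,1]$ and a profile $\omega$, the following are equivalent:*

*(a) $\liminf_{r\searrow0}\omega(r)/r^{1+\alpha}>0$;*

*(b) for every $g\in\mathcal G$ and $\mathcal H^{n-2+\alpha}$-a.e. $\bar y\in\operatorname{bd}C\cap\operatorname{dom}\partial g$, the mapping $\partial g$ is bounded on $\Gamma_\omega(\bar y)\setminus\{\bar y\}$;*

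*(c) for every $f\in\mathcal F$ and $\mathcal H^{n-2+\alpha}$-a.e. $\bar y\in\operatorname{bd}C\cap\operatorname{rge}\nabla f$, the function $f^*$ is strongly convex on $\Gamma_\omega(\bar y)$.*

*If $\alpha>0$, they are also equivalent to:*

*(d) for every $g\in\mathcal G$ and $\mathcal H^{n-2+\alpha}$-a.e. $\bar y\in\operatorname{bd}C\cap\operatorname{dom}\partial g$, there is $\bar x\in\mathbb R^n$ such that $x_k\to\bar x$ whenever $x_k\in\partial g(y_k)$ and $y_k\to\bar y$ in $\Gamma_\omega(\bar y)\setminus\{\bar y\}$.*

*If $\alpha=0$ and (a) holds, then (b) and (c) have no exceptional points.*

**Proof.** Condition (a) means that $\omega(r)\ge cr^{1+\alpha}$ on $[0,1]$ for some $c>0$.

(a) $\Rightarrow$ (d), for $\alpha>0$: This follows from Theorem 4.3, proved below.

(d) $\Rightarrow$ (b): The region $\Gamma_\omega(\bar y)$ is compact, and $\partial g$ is locally bounded at all its points other than $\bar y$. If boundedness fails, there are thus $y_k\to\bar y$ in $\Gamma_\omega(\bar y)\setminus\{\bar y\}$ and $x_k\in\partial g(y_k)$ with $|x_k|\to\infty$. This contradicts (d).

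(a) $\Rightarrow$ (b), for $\alpha=0$: This is the known nontangential case, and we recall the argument. Let $\bar y\in\operatorname{bd}C$ and $\bar x\in\partial g(\bar y)$, and suppose that there are $y_k,x_k$ as in the previous step. We may assume that $x_k/|x_k|\to\nu$ and $(y_k-\bar y)/|y_k-\bar y|\to e$. Monotonicity of $\partial g$ gives $\nu\cdot(y-\bar y)\le0$ for $y\in\operatorname{dom}\partial g$, and so for all $y\in C$. Hence
$$c|y_k-\bar y|\le d(y_k)\le\nu\cdot(\bar y-y_k),$$
so that $\nu\cdot e\le-c$. But $(x_k-\bar x)\cdot(y_k-\bar y)\ge0$ gives $\nu\cdot e\ge0$, a contradiction.

(b) $\Rightarrow$ (c): Take $g=f^*$. Adding any one subgradient at $\bar y$ gives a bounded selection from $\partial f^*$ on $\Gamma_\omega(\bar y)$, and (F2) applies.

(c) $\Rightarrow$ (a): If (a) fails, then (c) fails by Example 3.4 when $\alpha=1$, and by Example 3.5 when $\alpha<1$. □

Condition (d) cannot be included for $\alpha=0$. To see this, take $\omega(r)=r/2$ and $g(t,s)=|t|$ on the half-plane $s\ge0$.

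The remaining work is to prove the convergence of subgradients. We reduce it to a statement on how closely two convex functions touch. For $\alpha=1$, that statement is a standard consequence of Alexandrov's theorem. For $\alpha<1$, the first step of its proof is close to the bound of Buczolich and Seuret [5, Proposition 11] on pointwise Hölder exponents of convex functions. The improvement from $O$ to $o$ on the contact set uses the locality of derivatives of functions of bounded variation; compare [1, Proposition 3.92].

**Proposition 4.2** *Let $u\ge v$ be finite convex functions on an open convex set $V\subset\mathbb R^m$, $m\ge1$, and let $0<\alpha\le1$. At $\mathcal H^{m-1+\alpha}$-a.e. point $\bar t$ with $u(\bar t)=v(\bar t)$, both functions are differentiable, and*
$$u(t)-v(t)=o(|t-\bar t|^{1+\alpha})\qquad\text{as }t\to\bar t.$$

**Proof.** Put $\beta=m-1+\alpha$ and $w=u-v$. Let $Z$ be the Borel set of points where $w=0$ and $u$ is differentiable.

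By (M1), we may restrict attention to points $\bar t$ with $w(\bar t)=0$ and $\Delta u(B(\bar t,r))=O(r^\beta)$. Subtracting from both functions an affine support of $v$ at $\bar t$, we may assume that $u\ge v\ge0=u(\bar t)$. By (M2), the means of $u$ over spheres of radius $r$ about $\bar t$ are $O(r^{1+\alpha})$, and hence so are its means over balls. For $t\in B(\bar t,r)$, the value $u(t)$ is at most the mean of $u$ over $B(t,r)$, and so at most $2^m$ times its mean over $B(\bar t,2r)$. Thus
$$0\le v\le u=O(r^{1+\alpha})\qquad\text{on }B(\bar t,r).$$
Consequently both functions are differentiable at $\bar t$, and $\bar t\in Z$. By convexity, $u$ and $v$ have Lipschitz constants $O(r^\alpha)$ on $B(\bar t,2r)$. So for some $A$ and all small $r$, the function $w$ has Lipschitz constant $Ar^\alpha$ on that ball.

We claim that $|\Delta w|(Z)=0$. At $t\in Z$ we have $\partial v(t)\subset\partial u(t)$, so $u$ and $v$ have the same gradient there. Upper semicontinuity of subdifferentials shows that $\nabla w(t')\to0$ as $t'\to t$ through points where $u$ and $v$ are differentiable. For $\tau\ne0$, the function $\mathbf 1_{\{\partial_iw>\tau\}}$ is therefore constant almost everywhere on a neighborhood of each point of $Z$, and its distributional gradient gives $Z$ no mass. By (M3), $|D\partial_iw|(Z)=0$ for each $i$. This proves the claim.

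By (M1) again, we may assume also that $|\Delta w|(B(\bar t,r))=o(r^\beta)$. Then (M2) shows that the mean $M(r)$ of $w$ over $B(\bar t,2r)$ is $o(r^{1+\alpha})$. Let $\varepsilon\in(0,1)$ and $|t-\bar t|=r$. Comparing $w(t)$ with the mean of $w$ over $B(t,\varepsilon r)$, and using $w\ge0$, we get
$$w(t)\le(2/\varepsilon)^mM(r)+A\varepsilon r^{1+\alpha}.$$
Divide by $r^{1+\alpha}$, let $r\searrow0$, and then let $\varepsilon\searrow0$. □

**Theorem 4.3** *Let $g\in\mathcal G$ and $0<\alpha\le1$. For $\mathcal H^{n-2+\alpha}$-a.e. $\bar y\in\operatorname{bd}C\cap\operatorname{dom}\partial g$, the set $\partial g(\bar y)$ is a half-line, and its endpoint $\bar x$ has the following property. If*
$$y_k\in\operatorname{int}C,\qquad y_k\to\bar y,\qquad \liminf_{k\to\infty}\frac{d(y_k)}{|y_k-\bar y|^{1+\alpha}}>0,\tag{3}$$
*and $x_k\in\partial g(y_k)$, then $x_k\to\bar x$.*

**Proof.** Countably many cylinders as in (1) cover $\operatorname{bd}C$, so it is enough to work in one of them. For $\lambda\in\mathbb R$ and $t\in V$, let
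$$u_\lambda(t)=\min_{|s|\le\gamma}\{g(t,s)+\lambda s\}.$$
The minimum is finite and is attained at some $s\ge\psi(t)$, and $u_\lambda$ is convex on $V$. For $\lambda<\lambda'$, it follows that
$$w_{\lambda,\lambda'}:=u_{\lambda'}-\big(u_\lambda+(\lambda'-\lambda)\psi\big)\ge0 .$$
Apply Proposition 4.2, with $m=n-1$, to the convex functions $u_{\lambda'}$ and $u_\lambda+(\lambda'-\lambda)\psi$, for all rational $\lambda<\lambda'$. The union $N$ of the exceptional sets is $\mathcal H^{n-2+\alpha}$-null. So is its image under the Lipschitz mapping $t\mapsto(t,\psi(t))$.

Let $\bar y=(\bar t,\psi(\bar t))\in\operatorname{dom}\partial g$ with $\bar t\notin N$. Write subgradients as $x=(\xi,\eta)$, and let $\bar\eta$ be the supremum of $\eta$ over $\partial g(\bar y)$. It is finite because $g(\bar t,\gamma)<\infty$. If $\lambda>-\bar\eta$, some subgradient at $\bar y$ has $\eta+\lambda>0$, and so
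$$u_\lambda(\bar t)=g(\bar y)+\lambda\psi(\bar t).\tag{4}$$
Thus $w_{\lambda,\lambda'}(\bar t)=0$ whenever $-\bar\eta<\lambda<\lambda'$. A sum of finite convex functions is differentiable only where each term is. For rational such $\lambda,\lambda'$, we conclude that $u_\lambda$ and $\psi$ are differentiable at $\bar t$, and that
$$w_{\lambda,\lambda'}(t)=o(|t-\bar t|^{1+\alpha}).\tag{5}$$

We first identify $\bar x$. Let $(\xi,\eta)\in\partial g(\bar y)$, and let $\lambda>-\eta$ be rational. For $t\in V$ and $s\ge\psi(t)$, the subgradient inequalities for $g$ and $\psi$, together with (4), give
$$g(t,s)+\lambda s\ge u_\lambda(\bar t)+\big(\xi+(\lambda+\eta)\nabla\psi(\bar t)\big)\cdot(t-\bar t).$$
Hence $\xi+(\lambda+\eta)\nabla\psi(\bar t)=\nabla u_\lambda(\bar t)$. Any two subgradients at $\bar y$ can be treated with the same $\lambda$. So $\partial g(\bar y)$ lies on a line parallel to the outer normal $(\nabla\psi(\bar t),-1)$ to $C$. This set is closed and is stable under adding nonnegative multiples of that normal, and $\eta$ is bounded above on it. It is therefore a half-line, whose endpoint $\bar x$ is its only element with $\eta=\bar\eta$.

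Now let $y_k=(t_k,s_k)$ satisfy (3), and let $x_k=(\xi_k,\eta_k)\in\partial g(y_k)$. We claim that
$$\liminf_{k\to\infty}\eta_k\ge\bar\eta.\tag{6}$$
Otherwise there are rationals $-\bar\eta<\lambda<\lambda'$ such that $\eta_k+\lambda'\le0$ for infinitely many $k$. For large such $k$, the function $s\mapsto g(t_k,s)+\lambda's$ has a nonpositive subgradient at $s_k$. Its minimum over $[-\gamma,\gamma]$ is thus attained at some $s_k'\ge s_k$, and
$$u_{\lambda'}(t_k)=g(t_k,s_k')+\lambda s_k'+(\lambda'-\lambda)s_k'\ge u_\lambda(t_k)+(\lambda'-\lambda)s_k .$$
It follows that
$$w_{\lambda,\lambda'}(t_k)\ge(\lambda'-\lambda)(s_k-\psi(t_k))\ge(\lambda'-\lambda)\,d(y_k).$$
Since $|t_k-\bar t|\le|y_k-\bar y|$, this contradicts (3) and (5). Thus (6) holds.

By (1), there are $\rho>0$ and $M$ such that $g\le M$ on $B((t,\gamma),\rho)$ for all $t\in V$. The subgradient inequality at $y_k$, tested on $B((t_k,\gamma),\rho)$, gives
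$$\rho|x_k|+\eta_k(\gamma-s_k)\le M-g(y_k).$$
For large $k$, both $g(y_k)$ and $\eta_k$ are bounded below, and $0\le\gamma-s_k\le2\gamma$. So the sequence $x_k$ is bounded. Each of its cluster points lies in $\partial g(\bar y)$ and, by (6), has last coordinate at least $\bar\eta$. The only such point is $\bar x$. □

At a boundary point outside $\operatorname{dom}\partial g$, closedness of the graph forces $|x_k|\to\infty$ along every approach. Thus, along sequences satisfying (3), subgradients either converge or tend to infinity in norm at $\mathcal H^{n-2+\alpha}$-almost every point of $\operatorname{bd}C$.

**Corollary 4.4** *Let $0<\alpha\le1$. For $f\in\mathcal F$, let $X_\alpha(f)$ be the set of $\bar y\in\operatorname{bd}C\cap\operatorname{rge}\nabla f$ such that $f^*$ fails to be strongly convex on some region of order $1+\alpha$ at $\bar y$. Then $\mathcal H^{n-2+\alpha}(X_\alpha(f))=0$, and*
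$$\sup_{f\in\mathcal F}\dim_HX_\alpha(f)=n-2+\alpha .$$

**Proof.** For the first assertion, apply Theorem 4.1 to the profiles $r^{1+\alpha}/k$, $k=1,2,\dots$. For the second, take $\omega(r)=r^{1+\alpha}$ and apply Example 3.5 with any exponent $\beta\in[0,\alpha)$ in place of $\alpha$. □

We close with a form of the parabolic case that does not refer to approach regions. Example 3.1 shows that the word "almost" cannot be removed from it.

**Corollary 4.5** *Let $f\in\mathcal F$. Then $\mathcal H^{n-1}$-almost every $\bar y\in\operatorname{bd}C\cap\operatorname{rge}\nabla f$ belongs to a closed ball of positive radius that is contained in $\operatorname{rge}\nabla f$ and on which $f^*$ is strongly convex.*

**Proof.** Almost every $\bar y\in\operatorname{bd}C$ lies on the boundary of a ball $B(p,R)\subset C$ with $0<R\le1$; see [2, Remark 3.4]. The ball with diameter $[p,\bar y]$ consists of the points $y$ with $|y-p|^2+|y-\bar y|^2\le R^2$. For such $y$,
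$$d(y)\ge R-|y-p|\ge\frac{R^2-|y-p|^2}{2R}\ge\frac{|y-\bar y|^2}{2R}.$$
This ball is thus contained in a region of order 2 at $\bar y$, and Corollary 4.4 with $\alpha=1$ applies. □
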